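\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\up}{\underline{p}}
\newcommand{\sub}{\tilde{\mathcal{S}}}

\title{A Short Regret Analysis of Clustering-Based Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference-based multi-objective optimization locates the solutions that a decision-maker wants by asking for pairwise comparisons. To reduce the number of questions, Huang, Wang and Li run double Thompson sampling on $K$ clusters of solutions, and their main theorem bounds the regret by $\OO(K^2\log T)$ with explicit coefficients. Its proof combines an auxiliary bandit problem with the analyses of Wu and Liu and of Agrawal and Goyal. We give a direct proof of about two pages whose only concentration tool is Hoeffding's inequality. It needs no auxiliary problem, no peeling argument and no sharp estimates of binomial sums. It also shows that the Kullback--Leibler term and the parameter $\epsilon$ can be deleted from the bound, and that under the same assumptions only the $K-1$ pairs containing the best cluster need a $\log T$ term.
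\end{abstract}

\section{Introduction}

A multi-objective problem usually has many incomparable optimal solutions, and choosing among them requires the preferences of a decision-maker (DM). Dueling bandits learn these preferences from noisy pairwise comparisons, but an evolutionary population is too large for each solution to be an arm. Huang, Wang and Li~\cite{HWL} therefore group the population into $K$ subsets and apply double Thompson sampling (DTS)~\cite{WL} to the subsets. Their main result, \cite[Theorem~3.3]{HWL}, is a logarithmic regret bound for this algorithm.

The only argument for this bound that we know of has three layers.
\begin{itemize}
\item The top layer~\cite{HWL} treats the feedback between subsets as drifting and compares it with an auxiliary stationary problem.
\item The middle layer~\cite{WL} analyzes three kinds of duels. Duels against weaker arms need Kullback--Leibler (KL) thresholds tuned by a parameter $\epsilon$. Duels against stronger arms need a peeling inequality to reach all $\alpha>1/2$. Self-duels need a bound on the expected reciprocal of a posterior probability.
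\item The bottom layer~\cite{AG} supplies that last bound, by splitting a sum into four ranges and applying sharp estimates of partial binomial sums.
\end{itemize}

This paper proves the theorem without invoking any of these layers. The proof has three ingredients.
\begin{itemize}
\item A short estimate shows that the posterior odds of misjudging a pair decay exponentially in expectation.
\item One count, with one threshold per pair, bounds the number of rounds that incur regret. We never ask a confidence interval to contain the true probability. We only ask on which side of $1/2$ it lies, and then a plain union bound suffices. These two ingredients already give the $\OO(K^2\log T)$ bound of~\cite[Proposition~1]{WL}, without its KL term.
\item Reusing the count shows that pairs of suboptimal subsets matter only during an initial phase. This is needed because the coefficients in~\cite{HWL} involve surrogate probabilities, which can be farther from $1/2$ than the true ones.
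\end{itemize}

\section{Preliminaries}

\subsection{Dueling Bandits over Subsets}

A finite population is partitioned into subsets $\sub^1,\dots,\sub^K$, where $K\ge2$. The DM prefers solution $\mathbf{x}^u$ to $\mathbf{x}^v$ with probability $p^s_{u,v}=1-p^s_{v,u}$, independently across queries. Each subset is an arm, and the preference matrix $\mathrm{P}=[p_{i,j}]$ is given by
\[
p_{i,j}=\frac{1}{|\sub^i||\sub^j|}\sum_{\mathbf{x}^u\in\sub^i}\sum_{\mathbf{x}^v\in\sub^j}p^s_{u,v}.
\]
We write $i\succ j$ if $p_{i,j}>1/2$, and put $\Delta_{i,j}=|p_{i,j}-1/2|$ and $\Delta=\min_{i\ne j}\Delta_{i,j}$.

\begin{definition}
The Copeland score of arm $i$ is $\zeta_i=\#\{j:i\succ j\}/(K-1)$. An arm with the largest score $\zeta^\star$ is a \emph{winner}. If $(I_t,J_t)$ is the pair played in round $t$, the regret is
\[
R_T=\E\sum_{t=1}^T r_t,\qquad r_t=\zeta^\star-\tfrac12(\zeta_{I_t}+\zeta_{J_t})\in[0,1].
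\]
\end{definition}

\subsection{Clustering-Based Double Thompson Sampling}

At the start of round $t$, let $b_{i,j}$ be the number of wins of $i$ over $j$, and let $n_{i,j}=n_{i,j}(t)=b_{i,j}+b_{j,i}$. Fix $\alpha>1/2$. For $i\ne j$ set
\[
u_{i,j}=\frac{b_{i,j}}{n_{i,j}}+\sqrt{\frac{\alpha\log t}{n_{i,j}}},\qquad
l_{i,j}=\frac{b_{i,j}}{n_{i,j}}-\sqrt{\frac{\alpha\log t}{n_{i,j}}},
\]
with $u_{i,j}=1$ and $l_{i,j}=0$ when $n_{i,j}=0$. Thus $l_{j,i}=1-u_{i,j}$. A round of \cite[Algorithm~2]{HWL} proceeds as follows.
\begin{enumerate}
\item \textbf{First arm.} The \emph{candidates} are the arms $i$ that maximize $\#\{j\ne i:u_{i,j}>1/2\}$. For $i<j$, draw independent samples $\theta_{i,j}\sim\mathrm{Beta}(b_{i,j}+1,b_{j,i}+1)$ and put $\theta_{j,i}=1-\theta_{i,j}$. Let $I_t$ be a candidate that maximizes $\#\{j\ne i:\theta_{i,j}>1/2\}$, with ties broken at random.
\item \textbf{Second arm.} Given $I_t=i$, an arm $j\ne i$ is \emph{admissible} if $l_{j,i}\le1/2$. Each admissible $j$ receives a fresh independent sample from $\mathrm{Beta}(b_{j,i}+1,b_{i,j}+1)$, and $i$ itself receives the value $1/2$. Let $J_t$ be the arm with the largest value.
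\item \textbf{Query.} Draw one solution uniformly and independently from each of the two subsets, ask the DM, and update the win counts.
\end{enumerate}
The rules do not involve $T$, so we let the algorithm run forever.

\section{Proposed Analysis}

\subsection{Regret Bound}

The two assumptions are those of~\cite{HWL}.

\begin{assumption}[No ties]\label{as:ties}
$p_{i,j}\ne1/2$ whenever $i\ne j$.
\end{assumption}

\begin{assumption}[Tight clustering]\label{as:tight}
Every solution in the optimal subset $\sub^1$ beats every solution outside $\sub^1$ with probability greater than $1/2$.
\end{assumption}

The bound is expressed through surrogate probabilities. For $i\succ j$, \cite[Appendix~B.1]{HWL} underestimates $p_{i,j}$ by the probability $\up_{i,j}$ that a weakest member of $\sub^i$ beats a strongest member of $\sub^j$. We use only the properties
\begin{equation}\label{eq:surrogate}
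\up_{i,j}+\up_{j,i}=1\quad(i\ne j),\qquad \tfrac12<\up_{1,j}\le p_{1,j}\quad(j\ne1),
\end{equation}
where the strict inequality comes from Assumption~\ref{as:tight}. Between two suboptimal subsets the surrogate may take any value. In particular it may lie on the wrong side of $1/2$.

\begin{theorem}[{\cite[Theorem~3.3]{HWL}}]\label{thm:main}
Suppose that Assumptions~\ref{as:ties} and~\ref{as:tight} hold and $\alpha>1/2$. There is a constant $C=C(\alpha,\mathrm{P})$ such that, for all $T\ge1$ and $\epsilon\in(0,1]$,
\[
R_T\le\sum_{i\ne j,\ \up_{i,j}<1/2}\left((1+\epsilon)\frac{\log T}{D_{\mathrm{KL}}(\up_{i,j}\,\Vert\,1/2)}+\frac{4\alpha\log T}{(\up_{i,j}-1/2)^2}\right)+C\,\frac{K^2}{\epsilon^2}.
\]
\end{theorem}

In~\cite{HWL} the last term is written $\OO(K^2/\epsilon^2)$. That notation is inherited from~\cite{AG}, where the success probabilities count as constants. We track the dependence more closely: \emph{from now on, the constants in our $\OO(\cdot)$ terms depend only on $\alpha$ and $\Delta$.} Call an unordered pair \emph{conservative} if $0<|\up_{i,j}-1/2|\le\Delta_{i,j}$, and let $\kappa$ be the number of pairs that are not conservative. We prove
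\begin{equation}\label{eq:strong}
R_T\le\sum_{i\ne j,\ \up_{i,j}<1/2}\frac{4\alpha\log T}{(\up_{i,j}-1/2)^2}+\OO(K^2+\kappa\log K).
\end{equation}
This implies Theorem~\ref{thm:main}, since the KL terms are nonnegative, $\kappa\le K^2$, and the remainder involves neither $T$ nor $\epsilon$.

\begin{remark}
In~\cite{HWL}, weakest and strongest members are ranked by Copeland scores. For the pairs $(1,j)$ these scores all tie, and the requirement that $\up_{1,j}$ be an underestimate governs the choice. This requirement is indispensable. For $K=2$, an algorithm whose regret is $o(T^a)$ for every $a>0$ on every instance must compare the two arms at least $(1-o(1))\log T/D_{\mathrm{KL}}(p_{2,1}\Vert1/2)$ times in expectation~\cite[Lemma~1]{KHKN}. This coefficient is unbounded as $p_{1,2}\to1/2$, even if one solution-level probability stays fixed.
\end{remark}

\subsection{Steps of the Proof}\label{sec:steps}

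Since representatives are drawn uniformly, each duel between $i$ and $j$ is won by $i$ with probability exactly $p_{i,j}$, whatever the past. We may therefore draw in advance an i.i.d.\ sequence of outcomes for each unordered pair, and reveal its next entry whenever the pair is played in either order. For $i\succ j$, let $W_{i,j}(n)$ be the number of wins of $i$ among the first $n$ entries. Define the random variable
\[
q_{i,j}(n)=\text{the mass that }\mathrm{Beta}\big(W_{i,j}(n)+1,\ n-W_{i,j}(n)+1\big)\text{ gives to }[0,1/2].
\]
It is the probability that a Thompson sample misjudges the pair after $n$ duels.

\paragraph{Step 1: Bound the posterior odds of a wrong sample.}

\begin{lemma}\label{lem:odds}
Let $i\succ j$, $n\ge0$, $q=q_{i,j}(n)$ and $\delta=\Delta_{i,j}$. Then
\[
q\ge2^{-n-1},\qquad \E q\le e^{-n\delta^2},\qquad \E\frac{q}{1-q}\le(n+3)e^{-n\delta^2}.
\]
\end{lemma}

\paragraph{Step 2: Count the rounds that can incur regret.}
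Call round $t$ \emph{faulty} if one of the following holds for some $i\succ j$:
\begin{itemize}
\item[(F1)] $u_{i,j}\le1/2$;
\item[(F2)] $n_{i,j}>4\alpha\log t/\Delta_{i,j}^2$ and $l_{i,j}\le1/2$;
\item[(F3)] $n_{i,j}>2\alpha\log t/\Delta_{i,j}^2$ and $(I_t,J_t)=(i,j)$.
\end{itemize}
Call a round \emph{charged} if it is faulty or is not a duel of a winner with itself. Only charged rounds incur regret. Let $Y(t)$ be the number of charged rounds among the first $t$, and put
\[
H=\sum_{i\succ j}\frac{4\alpha}{\Delta_{i,j}^2}.
\]

\begin{lemma}\label{lem:count}
Under Assumption~\ref{as:ties}, there is a random variable $X$, no smaller than $\binom K2$ plus the total number of faulty rounds, such that
\[
Y(t)\le H\log t+X\quad\text{for all }t\ge1,\qquad
\E X\le\Big(3+\frac{2\alpha}{2\alpha-1}\Big)\sum_{i\succ j}\Delta_{i,j}^{-4}.
\]
In particular, $R_T\le H\log T+\OO(K^2)$.
\end{lemma}

When $\kappa=0$, this already proves~\eqref{eq:strong}, even without tight clustering. The last step serves only to cover the pairs that are not conservative.

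\paragraph{Step 3: Confine the suboptimal pairs to an initial phase.}

\begin{lemma}\label{lem:phase}
Under Assumptions~\ref{as:ties} and~\ref{as:tight}, there is a constant $c=c(\alpha,\Delta)$ such that
\[
R_T\le\sum_{j\ne1}\frac{4\alpha\log T}{\Delta_{1,j}^2}+H\min\{\log T,\ c\log K\}+\OO(K^2).
\]
\end{lemma}

Appendix~\ref{app:proofs} proves the three lemmas and deduces~\eqref{eq:strong}.

\begin{remark}
Lemma~\ref{lem:phase} gives $R_T=\OO(K\log T+K^2\log K)$. So under the assumptions of~\cite{HWL}, the coefficient of $\log T$ is in fact linear in the number of subsets.
\end{remark}

\section{Limitations}

\begin{itemize}
\item Theorem~\ref{thm:main} allows $C$ to depend on the instance. One could ask for a $C$ that depends only on $\alpha$ and $\Delta$, uniformly in $K$. Inequality~\eqref{eq:strong} gives this when $\kappa=\OO(K^2/\log K)$, and in general gives it up to a factor $\log K$. We do not know whether that factor is needed.
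\item We analyze the algorithm as specified, with a fixed partition and uniform representatives. An adaptive choice of representatives could make the outcomes dependent and is not covered.
\end{itemize}

\section{Conclusion}

The regret bound for clustering-based dueling bandits follows from one estimate on posterior odds and one count of rounds, used twice. The proof removes the KL term and shows that only the gaps to the best subset govern the growth in $T$. Extending it to adaptively chosen representatives is a natural next question.

\appendix

\section{Related Works}

\subsection{Thompson sampling}

Agrawal and Goyal~\cite[Lemma~1]{AG} bound the probability of a bad play by posterior odds times the probability of an informative play. Wu and Liu~\cite[Lemma~3]{WL} apply this idea to self-duels, and our inequality~\eqref{eq:swap} is their argument. Our Lemma~\ref{lem:odds} takes the place of~\cite[Lemma~4]{AG} at the threshold $1/2$. Splitting at the median and keeping a single binomial term also come from~\cite{AG}, where they handle small sample sizes. Applied to the odds $q/(1-q)$, they suffice for every sample size. The Beta--binomial identity and the device of drawing outcomes in advance are standard.

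The auxiliary problem in~\cite{HWL} follows Carlsson et al.~\cite{CDJ}. Their algorithm learns inside each cluster, so its rewards do drift. With uniform representatives there is no drift.

\subsection{Dueling bandits}

\begin{itemize}
\item The closest work is the analysis of DTS in~\cite{WL}. Besides the basic bound, it proves a refinement of order $K\log T+K^2\log\log T+K^3$ when one arm beats all others, under an additional no-tie assumption. Step~3 shares the idea of substituting a crude bound back into the analysis. It works with the vote for the first arm, whereas~\cite{WL} works with the choice of the second arm. It needs no additional assumption and has no $\log\log T$ term, although its coefficient of $\log T$ is not always smaller.
\item The threshold $4\alpha\log t/\Delta_{i,j}^2$ is the usual one for relative confidence bounds~\cite{RUCB,CCB}. Paying a crude bound during an initial phase also appears in~\cite{CCB}.
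\item A coefficient of $\log T$ that is linear in $K$ is known for other algorithms too, and~\cite{KHKN} gives a matching lower bound.
\end{itemize}

\section{Derivation and Theoretical Analysis}\label{app:proofs}

We use Hoeffding's inequality~\cite{Hoe}: if $S$ is a sum of $k\ge1$ independent variables, each confined to an interval of length one, then $\PP(S-\E S\ge x)\le e^{-2x^2/k}$ for $x\ge0$. We also use the geometric series bound
\begin{equation}\label{eq:geo}
\sum_{n\ge x}e^{-an}\le\frac{e^{-ax}}{1-e^{-a}}\le\Big(1+\frac1a\Big)e^{-ax}\qquad(a>0,\ x\ge0).
\end{equation}
Let $\PP_t$ and $\E_t$ denote conditioning on all the outcome sequences of Section~\ref{sec:steps} and on the rounds before $t$. Under $\PP_t$, the counts and confidence bounds of round $t$ are fixed, and its Thompson samples have the laws prescribed by the algorithm. Let $G_t$ be the event that (F1) holds for no pair in round $t$. This event is also fixed under $\PP_t$.

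\subsection{Posterior odds}

\begin{proof}[Proof of Lemma~\ref{lem:odds}]
Put $p=1/2+\delta$ and $W=W_{i,j}(n)\sim\mathrm{Bin}(n,p)$. Let $V_k$ be the number of heads in the first $k$ tosses of an independent fair coin. The $(w+1)$-th smallest of $n+1$ independent uniform points in $[0,1]$ has law $\mathrm{Beta}(w+1,n-w+1)$, so
\[
q=\PP(V_{n+1}>W\mid W).
\]
Since $W\le n$, we have $q\ge2^{-n-1}$. Next, $V_n-W$ is a sum of $2n$ independent terms and has mean $-n\delta$. Hence $\E q\le\PP(V_n-W\ge0)\le e^{-n\delta^2}$.

If $W\ge n/2$, then $q\le1/2$ by the symmetry of $V_{n+1}$, and so $q/(1-q)\le2q$. If $W=w<n/2$, then $1-q\ge\PP(V_n=V_{n+1}=w)=\binom nw2^{-n-1}$. The contribution of this value $w$ to $\E[q/(1-q)]$ is therefore at most
\[
2^{n+1}p^w(1-p)^{n-w}\le2\big(4p(1-p)\big)^{n/2}=2(1-4\delta^2)^{n/2}\le2e^{-n\delta^2}.
\]
There are at most $(n+1)/2$ such values, so $\E[q/(1-q)]\le2\E q+(n+1)e^{-n\delta^2}\le(n+3)e^{-n\delta^2}$.
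\end{proof}

\subsection{Number of charged rounds}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Call a round \emph{stalled} if it is not faulty and a non-winner duels with itself. Counting over all rounds, define
\[
X=\tbinom K2+\#\{\text{faulty rounds}\}+\#\{\text{stalled rounds}\}.
\]
A charged round $s\le t$ that is neither faulty nor stalled plays some pair $i\succ j$. In that round $n_{i,j}\le4\alpha\log t/\Delta_{i,j}^2$. Indeed, for the order $(i,j)$ this holds because (F3) fails. For the order $(j,i)$ it holds because $i$ is admissible and (F2) fails. Each duel increases $n_{i,j}$, so the pair accounts for at most $1+4\alpha\log t/\Delta_{i,j}^2$ such rounds. This proves $Y(t)\le H\log t+X$. It remains to bound $\E X$.

\medskip\noindent\emph{Faulty rounds.}
Fix $t$ and $i\succ j$, and write $\delta=\Delta_{i,j}$. We take a union bound over the value $n$ of $n_{i,j}$. Event (F1) requires $n\ge1$ and $W_{i,j}(n)/n\le p_{i,j}-\delta-\sqrt{\alpha\log t/n}$. In (F2) the confidence radius is below $\delta/2$, so $W_{i,j}(n)/n\le p_{i,j}-\delta/2$. In (F3) the sample of $j$ must reach $1/2$, which has conditional probability $q_{i,j}(n)$. Hoeffding's inequality, Lemma~\ref{lem:odds} and~\eqref{eq:geo} give
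\begin{align*}
\PP(\mathrm{F1})&\le\sum_{n\ge1}e^{-2n\delta^2-2\alpha\log t}\le\frac{1}{2\delta^2}\,t^{-2\alpha},\\
\PP(\mathrm{F2})&\le\sum_{n>4\alpha\log t/\delta^2}e^{-n\delta^2/2}\le\Big(1+\frac2{\delta^2}\Big)t^{-2\alpha},\\
\PP(\mathrm{F3})&\le\sum_{n>2\alpha\log t/\delta^2}e^{-n\delta^2}\le\Big(1+\frac1{\delta^2}\Big)t^{-2\alpha}.
\end{align*}
As $\delta\le1/2$, these add up to at most $\delta^{-4}t^{-2\alpha}$. Summing over $t$, the pair causes at most $\frac{2\alpha}{2\alpha-1}\delta^{-4}$ faulty rounds in expectation.

\medskip\noindent\emph{Stalled rounds.}
Suppose that $G_t$ holds and that a non-winner $i$ is a candidate. On $G_t$, a winner has at least $(K-1)\zeta^\star$ upper bounds above $1/2$, and hence so does $i$. Since $i$ beats fewer arms than that, some $k\succ i$ has $u_{i,k}>1/2$. This $k$ is admissible when $I_t=i$.

Let $q=q_{k,i}(n_{k,i}(t))$. Under $\PP_t$ and given $I_t=i$, let $\rho$ be the probability that all admissible arms other than $k$ have samples below $1/2$. By independence, $J_t=i$ has probability $q\rho$, while $J_t=k$ has probability at least $(1-q)\rho$. Writing $Z_{k,i}=q_{k,i}/(1-q_{k,i})$ and summing over $i$, we get
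\begin{equation}\label{eq:swap}
\PP_t(\text{round $t$ is stalled})\le\sum_{(k,i):\,k\succ i}Z_{k,i}\big(n_{k,i}(t)\big)\,\PP_t(I_t=i,\ J_t=k).
\end{equation}
Outside $G_t$ the left side is zero, so~\eqref{eq:swap} always holds. A pair is played at most once at each value of its count. Taking expectations and summing over $t$ therefore gives
\[
\E\#\{\text{stalled rounds}\}
\le\sum_{k\succ i}\E\sum_{t\ge1}Z_{k,i}\big(n_{k,i}(t)\big)\,\I(I_t=i,\ J_t=k)
\le\sum_{k\succ i}\sum_{n\ge0}\E Z_{k,i}(n).
\]
By Lemma~\ref{lem:odds}, a pair with gap $\delta$ contributes to this sum and to $\binom K2$ a total of at most
\[
1+\sum_{n\ge0}(n+3)e^{-n\delta^2}=\Big(1+\frac1{1-e^{-\delta^2}}\Big)^2\le(2+\delta^{-2})^2\le3\delta^{-4}.
\]
This proves the bound on $\E X$. Finally, $R_T\le\E Y(T)$.
\end{proof}

\subsection{Initial phase}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
By Assumption~\ref{as:tight}, $1\succ j$ for all $j\ne1$, so arm $1$ is the only winner. Put
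\[
\pi_t=\prod_{j\ne1}\big(1-q_{1,j}(n_{1,j}(t))\big).
\]
On $G_t$, arm $1$ is a candidate, and it wins the vote outright if $\theta_{1,j}>1/2$ for all $j\ne1$. Moreover, every other arm is admissible when $I_t=1$. Thus, on $G_t$,
\begin{equation}\label{eq:vote}
\PP_t(I_t=1)\ge\pi_t,\qquad\PP_t(J_t=1\mid I_t=1)=\pi_t.
\end{equation}

Let $m$ be the least nonnegative integer such that $q_{1,j}(n)\le1/(3K)$ for all $j\ne1$ and all $n\ge m$. It is a function of the outcome sequences, and $m\ge1$ because $q_{1,j}(0)=1/2$. Markov's inequality, Lemma~\ref{lem:odds} and~\eqref{eq:geo} give
\[
\PP(m>n)\le\min\big\{1,\ 3K^2(1+\Delta^{-2})e^{-n\Delta^2}\big\},\qquad\text{so}\qquad\E m=\OO(\log K).
\]
The rounds $t\le T$ with $\min_{j\ne1}n_{1,j}(t)<m$ form an initial segment $\{1,\dots,\tau\}$, where $1\le\tau\le T$. Whether $t\le\tau$ is fixed under $\PP_t$.

\medskip\noindent\emph{Rounds up to $\tau$.}
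Let $\Lambda=\E\log\tau\le\log T$. By Lemma~\ref{lem:count}, these rounds cost at most $\E Y(\tau)\le H\Lambda+\E X$. We show that $\Lambda=\OO(\log K)$.

For $t\le\tau$, the first bound of Lemma~\ref{lem:odds} gives $\pi_t\le1-2^{-m}$. So round $t$ is charged with $\PP_t$-probability at least $2^{-m}$: on $G_t$ by~\eqref{eq:vote}, and outside $G_t$ because it is faulty. Summing over $t$ yields $\E[2^{-m}\tau]\le\E Y(\tau)\le(H+\E X)(1+\Lambda)$. By Jensen's inequality and $\log x\le x/2$,
\[
\Lambda-\E m\le\E\log(2^{-m}\tau)\le\log(H+\E X)+\tfrac12(1+\Lambda).
\]
Since $\E m=\OO(\log K)$ and $H+\E X=\OO(K^2)$, it follows that $\Lambda\le c\log K$ for some $c=c(\alpha,\Delta)$.

\medskip\noindent\emph{Rounds after $\tau$.}
For $\tau<t\le T$ we have $\pi_t\ge1-(K-1)/(3K)\ge2/3$. Let $D_t$ be the event $\{I_t=1,\ J_t\ne1\}$. On $G_t$, \eqref{eq:vote} gives
\[
\PP_t(D_t)\ge\pi_t(1-\pi_t)\ge\tfrac23\,\PP_t(I_t\ne1),
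\qquad\text{so}\qquad
\E_t r_t\le\PP_t(I_t\ne1)+\tfrac12\PP_t(D_t)\le2\,\PP_t(D_t).
\]
By (F3), at most $1+2\alpha\log T/\Delta_{1,j}^2$ non-faulty rounds up to $T$ play $(1,j)$. Hence $D_t$ occurs for at most $X+\sum_{j\ne1}2\alpha\log T/\Delta_{1,j}^2$ values of $t\le T$. The rounds outside $G_t$ are faulty and cost at most $X$. Adding the two phases,
\[
R_T\le\sum_{j\ne1}\frac{4\alpha\log T}{\Delta_{1,j}^2}+H\Lambda+4\,\E X,\qquad\Lambda\le\min\{\log T,\ c\log K\}.\qedhere
\]
\end{proof}

\subsection{Regret bound with surrogate probabilities}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove~\eqref{eq:strong}. Each conservative pair appears exactly once in the sum in~\eqref{eq:strong}, with a term that is at least $4\alpha\log T/\Delta_{i,j}^2$. By~\eqref{eq:surrogate}, the pairs containing arm $1$ are conservative, so their terms cover the first sum in Lemma~\ref{lem:phase}.

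Now split $H\min\{\log T,c\log K\}$ over the pairs. For a conservative pair that does not contain arm $1$, bound the minimum by $\log T$. The result is covered by that pair's term in~\eqref{eq:strong}. For the remaining $K-1+\kappa$ pairs, bound the minimum by $c\log K$. Together they contribute $\OO((K+\kappa)\log K)$, which is $\OO(K^2+\kappa\log K)$.
\end{proof}

\end{document}
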